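# A Short Proof of the $6/\pi^2$ Guarantee for Product Framing

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main approximation theorem for product framing, due to Gallego, Li, Truong and Wang. The theorem states that their NEST algorithm earns at least $6/\pi^2$ of the optimal expected revenue. It assumes that products are substitutes, that the cardinality-constrained assortment problem can be solved, and that the number of pages viewed is new better than used in expectation (NBUE). Our proof replaces their min-max program and convex-order comparison by one pointwise inequality and a Riemann sum.

We also show that the same argument works without the NBUE assumption. The ratio then becomes $1/(\pi^2/6+\ln\kappa)$, where $\kappa$ is the largest ratio of the mean residual number of pages to the mean number of pages.

## 1. Introduction

In this paper, we revisit the analysis of *product framing*, the problem of arranging products on a sequence of pages when consumers differ in how far they browse. Gallego, Li, Truong and Wang (2020) introduce this problem and show that it is NP-hard. Their main result is that a fast algorithm, NEST, has approximation ratio $6/\pi^2$ under the three assumptions recalled in Section 4.1.

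Their analysis is considerably longer than their algorithm. It sets up a min-max program, finds the worst-case revenue curve by perturbation, and compares the browsing distribution with an exponential distribution in the increasing convex order. We show that none of these three steps is needed.

### 1.1. Model Overview

A retailer distributes products over pages of limited capacity. A consumer looks at the first $X$ pages, where $X$ is random, and buys at most one of the products she has seen. The retailer knows only the distribution of $X$ and wants to maximize expected revenue. A display that suits consumers who stop early may be poor for those who continue, so the retailer must compromise among them.

### 1.2. Results and Implications

We make two contributions.

- We reprove the $6/\pi^2$ guarantee for the same algorithm, under the same assumptions, and against the same upper bound (Theorem 1). The new step is Proposition 2. The only calculus involved is the inequality $\ln t\le t-1$, one first derivative, and one integral equal to $\sum_{k\ge2}1/k^2$. The complete proof is Appendix A.1.
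- Keeping the other two assumptions, we remove the NBUE assumption and obtain the ratio $1/(\pi^2/6+\ln\kappa)$ (Theorem 2). NBUE is exactly the case $\kappa=1$, so a slight violation of it costs the retailer only a slight loss in the guarantee. Theorem 1 does not depend on this extension.

## 2. Literature Review

### 2.1. Relation to Product Framing

Davis, Topaloglu and Williamson (2015) study assortments that grow over time, which corresponds to a uniform browsing distribution. They observe that a set of substitutable products can be shrunk without lowering its revenue per product. Lemma 1 below is their observation.

The closest work is Gallego et al. (2020), whose proof is the only earlier one that we know. Our comparison and result numbers refer to the manuscript version of their paper. The model, the algorithm, the upper bound (1) and our Proposition 1 are theirs, and we include the short proofs for completeness. The two analyses then differ in two places.

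First, they reach the quantity $\mathbf E[X/M(X)]$, where $M(x)=\mathbf E[\min(X,x)]$, by characterizing the solutions of a min-max program (their Propositions 2 and 3). We reach it by taking one expectation.

Second, and more substantially, they bound this quantity through the increasing convex order (their Lemma 7 and Corollaries 5 and 6). That route uses a continuous form of the NBUE property, the integrated-tail characterization of the order (Shaked and Shanthikumar 2007), and the convexity of $z/(1-e^{-z})$, which they assert without proof. We subtract $X/\mathbf E[X]$ and bound the remainder term by term, with no appeal to convexity or to a theorem on stochastic orders.

Other authors treat related models. Aouad and Segev (2021) give an approximation scheme under multinomial logit choice. Chen, Li and Yang (2020) obtain the ratio $1/e$ for a cascade model whose attention span has an increasing failure rate. El Housni and Udwani (2023) allow arbitrary browsing distributions in a more general placement problem. Their loss is logarithmic in the ratio of the largest to the smallest number of visited locations. Logarithmic guarantees are therefore already known. What Theorem 2 adds is the parameter $\kappa$ and an explicit ratio that reduces to $6/\pi^2$ under NBUE.

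### 2.2. Relation to Reliability Theory

We use discrete versions of two classical facts about an NBUE variable (Marshall and Proschan 1972, Barlow and Proschan 1975). Its normalized integrated tail lies below its own tail, and also below an exponential tail. Gallego et al. (2020) use the second fact to establish their convex-order comparison. Using both facts together is what lets us avoid convexity. We derive each in one line.

## 3. Product Framing Problem

Write $[k]=\{1,\dots,k\}$. There are $n$ products with unit revenues $r_i$, and $m$ pages that hold at most $p$ products each. A consumer who sees the set $S\subseteq[n]$ buys product $i\in S$ with probability $P(i,S)$. Her expected contribution to revenue is
$$R(S)=\sum_{i\in S}r_iP(i,S).$$

A *framing* is a chain $\emptyset=S(0)\subseteq S(1)\subseteq\dots\subseteq S(m)\subseteq[n]$ with $|S(x)\setminus S(x-1)|\le p$ for all $x\in[m]$. Here $S(x)$ is the content of the first $x$ pages. The number $X\in[m]$ of pages viewed has a known distribution that does not depend on the framing. The problem is to maximize $\mathbf E[R(S(X))]$. We write $V^{\mathsf{OPT}}$ for the maximum and $V^\Pi$ for the value attained by an algorithm $\Pi$.

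We use the notation
$$\lambda(x)=\mathbf P[X=x],\qquad \Lambda(x)=\mathbf P[X\ge x],\qquad \mu=\mathbf E[X],\qquad M(x)=\mathbf E[\min(X,x)].$$
In particular, $\Lambda(1)=1$, $\Lambda(m+1)=0$, and $M(x)\ge1$ for $x\in[m]$.

### 3.1. Upper Bound on the Optimal Revenue

Let $U(x)=\max\{R(S):S\subseteq[n],\ |S|\le xp\}$. Every framing has $|S(x)|\le xp$, and hence $R(S(x))\le U(x)$. Therefore
$$V^{\mathsf{OPT}}\le \mathbf E[U(X)]. \tag{1}$$

## 4. Approximation Guarantee for Product Framing

In this section, we recall the assumptions and the algorithm of Gallego et al. (2020), and then present the new analysis. The proofs are in Appendix A.1.

### 4.1. Assumptions for the Analysis

For each $x\in[m]$ with $\Lambda(x)>0$, let $q(x)=\mathbf E[X-x+1\mid X\ge x]$ be the mean residual number of pages. Note that $q(1)=\mu$.

**Assumption A1** *Products are substitutes: $P(i,S)\ge P(i,S')$ whenever $i\in S\subseteq S'\subseteq[n]$.*

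**Assumption A2** *For some $\epsilon\in[0,1)$, a polynomial-time routine returns, for each $y\in[m]$, a set of at most $yp$ products with revenue at least $(1-\epsilon)U(y)$.*

**Assumption A3** *$X$ is NBUE: $q(x)\le\mu$ wherever $q(x)$ is defined.*

Under Assumption A1, deleting all products with $r_i<0$ from a set cannot lower its revenue. Such products can be discarded without changing $U$ or $V^{\mathsf{OPT}}$, so we take $r_i\ge0$ from now on.

**Lemma 1.** *(Davis et al. 2015) Under Assumption A1, for every $S'\subseteq[n]$ and every integer $1\le k\le|S'|$, there is a set $S\subseteq S'$ with $|S|=k$ and*
$$R(S)\ge\frac{|S|}{|S'|}\,R(S'). \tag{2}$$

### 4.2. NEST Algorithm

The algorithm targets consumers who view $y$ pages, and then thins out their assortment to fill the earlier pages.

$\mathsf{NEST}(y)$ Algorithm (for $y\in[m]$):

1. Let $S(y)$ be the set returned by the routine of Assumption A2. If it is empty, display nothing and stop.
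2. For $x=y-1,\dots,1$, pick any $S(x)\subseteq S(x+1)$ of size $\min(|S(x+1)|,xp)$ such that (2) holds with $S=S(x)$ and $S'=S(x+1)$. Lemma 1 provides such a set.
3. Put $S(x)=S(y)$ for $x>y$.

The output has $|S(x)|=\min(|S(y)|,xp)$ for every $x$, so no page is overfilled. The algorithm $\mathsf{NEST}$ runs $\mathsf{NEST}(y)$ for every $y\in[m]$ and keeps the best framing.

### 4.3. Constant Approximation Ratio

We start from the known lower bound for a fixed $y$.

**Proposition 1.** *(Gallego et al. 2020) Under Assumptions A1 and A2, for all $y\in[m]$,*
$$V^{\mathsf{NEST}(y)}\ge(1-\epsilon)\,U(y)\,\frac{M(y)}{y}.$$

It follows that $(1-\epsilon)U(y)\le V^{\mathsf{NEST}}\,y/M(y)$ for every $y$. Averaging with the weights $\lambda(y)$ gives
$$(1-\epsilon)\,\mathbf E[U(X)]\le V^{\mathsf{NEST}}\;\mathbf E\!\left[\frac{X}{M(X)}\right]. \tag{3}$$

It remains to bound the last expectation by $\pi^2/6$. The idea is to subtract $X/\mu$, whose mean is exactly $1$, and to bound the remainder by the function
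$$\phi(t)=\frac{t\ln(1/t)}{1-t}\quad(0<t<1),$$
extended continuously by $\phi(0)=0$ and $\phi(1)=1$.

**Lemma 2.** *The function $\phi$ is increasing on $[0,1]$, and $\int_0^1\phi(t)\,dt=\pi^2/6-1$.*

**Proposition 2.** *Under Assumption A3, for all $x\in[m]$,*
$$\frac{x}{M(x)}\le\frac{x}{\mu}+\phi\big(\Lambda(x+1)\big).$$

Since $\lambda(x)=\Lambda(x)-\Lambda(x+1)$, the mean of the last term is a lower Riemann sum for $\phi$. This yields the main theorem. The case $\epsilon=0$ is Theorem 3 of Gallego et al. (2020), who also note the scaling by $1-\epsilon$.

**Theorem 1.** *Under Assumptions A1, A2 and A3,*
$$V^{\mathsf{NEST}}\ge(1-\epsilon)\frac{6}{\pi^2}\,\mathbf E[U(X)]\ge(1-\epsilon)\frac{6}{\pi^2}\,V^{\mathsf{OPT}}.$$

## 5. Product Framing with General Browsing Distributions

In this section, we drop Assumption A3. The assumption can fail when casual and persistent consumers are mixed, because reaching a late page then signals that many more pages will be viewed. We measure the failure by
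$$\kappa=\max_{x\in[m]:\,\Lambda(x)>0}\frac{q(x)}{\mu}.$$
We always have $1\le\kappa\le m$, and $\kappa=1$ if and only if $X$ is NBUE.

**Theorem 2.** *For every distribution of $X$ on $[m]$,*
$$\mathbf E\!\left[\frac{X}{M(X)}\right]\le\frac{\pi^2}{6}+\ln\kappa. \tag{4}$$
*Consequently, under Assumptions A1 and A2,*
$$V^{\mathsf{NEST}}\ge\frac{1-\epsilon}{\pi^2/6+\ln\kappa}\,V^{\mathsf{OPT}}.$$

The next proposition shows that (4) cannot be improved. The case $c=1$ and its geometric example are due to Gallego et al. (2020, Proposition 4).

**Proposition 3.** *For every $c\ge1$, the supremum of $\mathbf E[X/M(X)]$ over all $m$ and all distributions on $[m]$ with $\kappa\le c$ is $\pi^2/6+\ln c$.*

This proposition concerns inequality (4) only. It does not determine the worst-case value of $V^{\mathsf{NEST}}/V^{\mathsf{OPT}}$.

## 6. Conclusion and Future Work

Under the original assumptions, the guarantee for NEST follows from the decomposition $\pi^2/6=1+\int_0^1\phi$. The first term is the mean of $X/\mu$, and the second bounds a Riemann sum over the tail probabilities of $X$. Dropping the NBUE assumption adds the term $\ln\kappa$. A natural next question is whether a benchmark smaller than $\mathbf E[U(X)]$ leads to a better ratio with an equally short proof.

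## Appendix A: Collection of Proofs

### A.1. Proofs in Section 4

**Proof of Lemma 1.** Let $S$ consist of the $k$ products of $S'$ with the largest values of $r_iP(i,S')$. By Assumption A1 and $r_i\ge0$,
$$R(S)\ge\sum_{i\in S}r_iP(i,S')\ge\frac{k}{|S'|}R(S').\qquad\square$$

**Proof of Proposition 1.** If $S(y)$ is empty, then $U(y)=0$ and there is nothing to prove. Otherwise, for $x<y$, the bound $|S(x+1)|\le(x+1)p$ gives
$$\frac{|S(x)|}{|S(x+1)|}=\min\left(1,\frac{xp}{|S(x+1)|}\right)\ge\frac{x}{x+1}.$$
By (2), $R(S(x))\ge\frac{x}{x+1}R(S(x+1))$. Chaining these inequalities, and using $S(x)=S(y)$ for $x\ge y$, we get
$$R(S(x))\ge\frac{\min(x,y)}{y}\,R(S(y))\ge\frac{\min(x,y)}{y}\,(1-\epsilon)U(y)\qquad\text{for all }x\in[m].$$
Set $x=X$ and take expectations. $\square$

**Proof of Lemma 2.** Since $\ln t\le t-1$, we have $\phi'(t)=(t-1-\ln t)/(1-t)^2\ge0$ on $(0,1)$. Expanding $t/(1-t)=\sum_{k\ge1}t^k$ and integrating the non-negative terms one at a time gives
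$$\int_0^1\phi(t)\,dt=\sum_{k\ge1}\int_0^1t^k\ln(1/t)\,dt=\sum_{k\ge1}\frac1{(k+1)^2}=\frac{\pi^2}{6}-1.\qquad\square$$

**Proof of Proposition 2.** For $x=0,\dots,m$, define
$$T(x)=\frac{\mathbf E[(X-x)^+]}{\mu}=1-\frac{M(x)}{\mu}.$$
We have $\mathbf E[(X-x)^+]=q(x+1)\Lambda(x+1)$, read as $0$ when $\Lambda(x+1)=0$. Assumption A3 therefore says that
$$T(x)\le\Lambda(x+1). \tag{5}$$
For $x\in[m]$, applying (5) at $x-1$ gives
$$T(x)=T(x-1)-\frac{\Lambda(x)}{\mu}\le\Big(1-\frac1\mu\Big)T(x-1)\le e^{-1/\mu}\,T(x-1). \tag{6}$$
Since $T(0)=1$, we obtain $T(x)\le e^{-x/\mu}<1$.

If $T(x)=0$, then $M(x)=\mu$ and the claim holds because $\phi\ge0$. Otherwise $x/\mu\le\ln(1/T(x))$, and so
$$\frac{x}{M(x)}-\frac{x}{\mu}=\frac{x}{\mu}\cdot\frac{T(x)}{1-T(x)}\le\phi\big(T(x)\big)\le\phi\big(\Lambda(x+1)\big). \tag{7}$$
The last step uses (5) and the monotonicity of $\phi$. $\square$

**Proof of Theorem 1.** The intervals $I_x=(\Lambda(x+1),\Lambda(x)]$, for $x\in[m]$, partition $(0,1]$ and have lengths $\lambda(x)$. By Proposition 2 and Lemma 2,
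$$\mathbf E\!\left[\frac{X}{M(X)}\right]\le1+\sum_{x\in[m]}\lambda(x)\,\phi\big(\Lambda(x+1)\big)\le1+\sum_{x\in[m]}\int_{I_x}\phi(t)\,dt=\frac{\pi^2}{6}.$$
Combining this with (3) and (1) proves the theorem. $\square$

### A.2. Proofs in Section 5

**Proof of Theorem 2.** Keep $T$ and $I_x$ as above, and let $D(x)=x/M(x)-x/\mu$. In place of (5), we now have $T(x)\le\kappa\Lambda(x+1)$. The computation (6) then gives $T(x)\le e^{-x/(\kappa\mu)}$, and the identity in (7) gives $D(x)\le\kappa\,\phi(T(x))$.

Fix $x\in[m]$ and $t\in I_x$, and consider two cases.

- If $t\le1/\kappa$, then $T(x)\le\kappa t\le1$, so $D(x)\le\kappa\,\phi(\kappa t)$.
- If $t>1/\kappa$, we use $M(x)\ge x\Lambda(x)\ge xt$ to get $D(x)\le1/t$.

Integrating over $t\in I_x$ and summing over $x$, we obtain
$$\mathbf E[D(X)]\le\int_0^{1/\kappa}\kappa\,\phi(\kappa t)\,dt+\int_{1/\kappa}^1\frac{dt}{t}=\frac{\pi^2}{6}-1+\ln\kappa.$$
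Adding $\mathbf E[X/\mu]=1$ proves (4). The guarantee follows from (3) and (1), neither of which uses Assumption A3. $\square$

**Proof of Proposition 3.** The upper bound is (4). For the lower bound, fix integers $K,N\ge2$ and let $\rho=c^{-1/K}$. For an integer $L\ge2$, put $m=L^2$ and $\alpha=1-1/L$. Let $Z\in[m]$ satisfy $\mathbf P[Z\ge x]=\alpha^{x-1}$ for $x\in[m]$. Take $L$ large enough that $\mathbf E[Z]=L(1-\alpha^m)\ge N^K$.

Define $X$ as a mixture. It equals $N^j$ with probability $\rho^{j-1}-\rho^j$ for each $j\in[K]$, and it is drawn as $Z$ with the remaining probability $\rho^K=1/c$.

We first check that $\kappa\le c$. The mean residual of $Z$ at $x$ is $\sum_{i=0}^{m-x}\alpha^i\le\mathbf E[Z]$. That of each constant component is at most $N^K\le\mathbf E[Z]$. Since $q(x)$ is a weighted average of these mean residuals, $q(x)\le\mathbf E[Z]\le c\mu$.

Next, for $j\in[K]$ and $x\in[m]$,
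$$M(N^j)\le N^{j-1}+\rho^{j-1}N^j,\qquad M(x)\le N^K+\frac{L(1-\alpha^x)}{c},\qquad \mathbf P[Z=x]\ge\frac{\alpha^{x-1}}{L}.$$
Therefore
$$\mathbf E\!\left[\frac{X}{M(X)}\right]\ge\sum_{j=1}^K\frac{\rho^{j-1}-\rho^j}{\rho^{j-1}+1/N}+\frac1L\sum_{x=1}^{L^2}\frac{(x/L)\,\alpha^{x-1}}{cN^K/L+1-\alpha^x}.$$
Write the second term as an integral over $z\in(0,L]$ with $x=\lceil Lz\rceil$. By Fatou's lemma, its limit inferior as $L\to\infty$ is at least
$$\int_0^\infty\frac{ze^{-z}}{1-e^{-z}}\,dz=\sum_{k\ge1}\int_0^\infty ze^{-kz}\,dz=\frac{\pi^2}{6}.$$
The first term tends to $K(1-c^{-1/K})$ as $N\to\infty$, and this tends to $\ln c$ as $K\to\infty$. $\square$
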